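\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\title{\sc A Functional Wavelet-Spectral Approach to Sharp Almost Sure Rates in Continuous-time Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary series of $n$ curves of Besov smoothness $s$ is observed, and the conditional mean of the next curve, a Lipschitz function of the last one, is to be estimated. The almost sure bound of Antoniadis, Paparoditis \& Sapatinas (2005) for this problem is at best of order $(\log\log n/\log n)^s$. Small ball arguments give $(\log n)^{-s}$, and a recent result for independent data with a known design gives $(\log n)^{-s-1}$, but only in mean square. We determine how the best possible error depends on the frequency with which it may be exceeded. The series is $\alpha$-mixing and its wavelet coefficients have an unknown density, bounded above and below on a box. Almost surely, a single predictor has error $O\{H_n(\log n)^{-s-1}\}$ over the entire interval, outside a set of times of frequency $e^{-H_n}$, for any $H_n$ between $\log\log n$ and $\log n$. No predictor does better at any of these levels. Matching deviation bounds are obtained for sampling grids of every size, and the upper bound is extended to Gaussian innovations. The main tool is an exponential concentration inequality for Lipschitz functions that is governed by a high eigenvalue of the design, and not by its spectral gap.

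\bigskip
{\em Some key words:} {\sc $\alpha$-mixing; Besov Spaces; Concentration of Measure; Continuous-Time Prediction; Minimax Rates; Wavelets}
\end{abstract}

\section{{\sc INTRODUCTION}}

Forecasts of a continuous-time process $X$ are often needed for a whole period, such as the coming day or year. If the period is the unit of time, the record of $X$ becomes a series of curves
\[
Z_i(t)=X(t+i-1),\qquad t\in[0,1),\quad i=1,2,\ldots,
\]
and a natural target is $m(Z_n)=\EE(Z_{n+1}\,|\,Z_n)$. Antoniadis, Paparoditis \& Sapatinas (2005) estimated it by averaging the successors of those past curves whose wavelet coefficients resemble the present ones. They assumed $\alpha$-mixing, sample paths of Besov smoothness $s$, Lipschitz conditions, and a positive, compactly supported density for the coefficients at resolution $J$. Their Theorem~3.1 states that the error at a point $t$ is almost surely
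\begin{equation}\label{eq:aps}
O\Big(2^{J/2}(\log n/n)^{1/(2+2^J)}+2^{-sJ}\Big),
\end{equation}
the second term being absent at the sampling points. Even if the implied constant is taken to be free of $J$, the best choice of $J$ in (\ref{eq:aps}) gives $(\log\log n/\log n)^s$. They pointed out this curse of dimensionality, and suggested that an infinite-dimensional treatment would call for a concentration assumption.

Two rates have emerged since. Kernel and nearest neighbour methods are controlled by small ball probabilities and entropy (see, e.g., Ferraty \& Vieu, 2006; Biau, C\'erou \& Guyader, 2010; Ferraty, Laksaci, Tadj \& Vieu, 2010; Lian, 2012), which for curves of smoothness $s$ leads to $(\log n)^{-s}$. This order is minimax when the design is least favourable (Meister, 2016); see Mas (2012) for lower bounds at a fixed curve. On the other hand, Liu (2026), following Bizeul \& Klartag (2025) and Adcock, Maier \& Parhi (2025), considered independent data from a known design with independent uniform or Gaussian coordinates. For a scalar response, the minimax root mean squared error is then of order $(\log n)^{-s-1}$. That is the closest earlier result. It says little about rare errors, which are what an almost sure statement is concerned with. For an error that may be exceeded with probability $e^{-H}$, Chebyshev's inequality and the kernel bound together give
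\[
\min(e^{H/2},\,\log n)\,(\log n)^{-s-1}.
\]
We show that the correct order is
\[
H\,(\log n)^{-s-1},
\]
and that it is attained for dependent curves with an unknown law. In particular, the error over the entire interval is almost surely $O\{(\log n)^{-s-1}\log\log n\}$ outside a sparse set of times, and $O\{(\log n)^{-s}\}$ at all times. Neither order can be improved.

Section 2 fixes the notation. Section 3 describes the predictor and states the upper bounds, and Section 4 states the lower bounds. Section 5 deals with Gaussian innovations and with densities that vanish or are unbounded. Section 6 concludes. The assumptions and all proofs are in the Appendix.

\section{{\sc PRELIMINARIES AND NOTATIONS}}

\subsection{Generalities}

The series $Z=(Z_i;\ i\ge1)$ is strictly stationary, with strong mixing coefficients $\alpha_Z(k)$ and absolute regularity coefficients $\beta_Z(k)$. No Markov property is assumed. For curves, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and uniform norms. The letters $C$ and $c$ denote positive constants, which may change from line to line and never depend on $n$, on the grid size or on $H$.

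\subsection{Wavelet expansions of the segments}

We use a periodized orthonormal basis generated by a continuous, compactly supported scaling function and wavelet. The wavelets are listed as $\psi_1\equiv1$ and $\psi_{2^j+k+1}=\psi_{j,k}$, $0\le k<2^j$. The first $2^J$ of them span the same space $V_J$ as the scaling functions $\phi_{J,k}$. At each level, a bounded number of basis functions are non-zero at a given point, their uniform norms are at most $C2^{j/2}$, and their $L^1$ norms are at most $C2^{-j/2}$ (see Meyer, 1992).

A curve $x$ is identified with its coefficients $\theta_i(x)=\langle x,\psi_i\rangle$. A segment recorded at $P=2^J$ points is regarded as an element of $V_J$, and $P=\infty$ stands for continuous recording. For $s,R>0$, put
\[
b_i=Ri^{-s-1/2},\qquad \Theta_P=\Big\{\sum_{i\le P}\theta_i\psi_i:\ |\theta_i|\le b_i\Big\}.
\]
The set $\Theta_\infty$ is a ball in the sequence norm of $B^s_{\infty,\infty}$. Its elements are uniformly bounded, and lie within $C2^{-sj}$ of their projections on $V_j$ in the uniform norm. We write $\gamma$ for the law on $\Theta_P$ under which the coefficients are independent and uniform.

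\subsection{Low-frequency functions of the coefficients}\label{sec:spec}

Let $\nu$ be a law on $\ell_2$, or on a Euclidean space, with independent coordinates that are either uniform on intervals $[c_i,c_i+a_i]$ or Gaussian $N(0,b_i^2)$. Denote the norm of $L^2(\nu)$ by $\|\cdot\|_\nu$. The operator $\mathcal L=\nabla^*\nabla$ has an orthonormal basis of eigenfunctions $e_\bk$, indexed by the finitely supported sequences of non-negative integers. In the uniform case,
\[
e_\bk(\theta)=2^{\#\bk/2}\prod_i\cos\{\pi k_i(\theta_i-c_i)/a_i\}
\]
has eigenvalue $\pi^2\sum_ik_i^2/a_i^2$, where $\#\bk$ is the number of non-zero entries of $\bk$. In the Gaussian case, $e_\bk$ is a product of Hermite polynomials and has eigenvalue $\sum_ik_i/b_i^2$.

Let $\cV_\omega$ be the finite-dimensional span of the eigenfunctions with eigenvalue at most $\omega^2$, and let $\Pi_\omega$ be the orthogonal projection on it. We measure the size of a bounded function $F$ by
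\[
[F]_\omega=\sup\{\|Fu\|_\nu:\ u\in\cV_\omega,\ \|u\|_\nu=1\}.
\]
Thus $[F]_\omega$ is small when $F$ is small in mean square under every low-frequency reweighting $u^2\,d\nu$ of the design.

\section{{\sc A Functional Wavelet-Spectral Prediction}}

\subsection{Localization}

The predictor is fitted on the pairs $(Z_j,Z_{j+1})$, $j\le T$, where $T$ is the largest power of two not exceeding $n/2$. With $c_0=(80+8s+8/s)^{-1}$, define
\[
Q=\min(P,\lfloor c_0\log T\rfloor),\qquad r_n=Q^{-s-1}n^{-1/(Q+2)}.
\]
When $P\ge\log n$, $r_n$ is of order $(\log n)^{-s-1}$. Let $y=0$ if $Q<P$, and $y=\max\{0,\ (Q+2)^{-1}\log T-\Lambda\}$ if $Q=P$, where $\Lambda$ is a large constant. Put
\[
a=2b_Qe^{-y},\qquad \omega=\sqrt Q/a .
\]
Then $1/\omega\le Cr_n$, and $r_n\to0$ uniformly in $P$.

Cut each $[-b_i,b_i]$ into $\lceil 2b_i/a\rceil$ intervals of equal length $a_i$. This divides $\Theta_P$ into $N$ congruent cells. A cell has diameter of order $Qr_n$, and this is the bound on the bias of a local average that the Lipschitz condition provides directly. Our aim is to replace the factor $Q$ by $H$.

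\subsection{The predictor}

Let $K=2^{J'}$ be the smaller of $P$ and the least power of two that is at least $Q^{1+1/s}$. As in Antoniadis, Paparoditis \& Sapatinas (2005), we predict scaling coefficients and then return to the time domain. Fix $0\le k<K$ and put $Y_j=K^{1/2}\langle Z_{j+1},\phi_{J',k}\rangle$.

For a cell $\Gamma$, apply Section~\ref{sec:spec} to the uniform law $\nu$ on $\Gamma$. Let $e$ be the column vector of the eigenfunctions that span $\cV_{2\omega}$, and let $W$ be the sum of $2^{\#\bk}$ over them. Both the length of $e$ and $\sup|e|^2$ are at most $W$. There are two phases.

\begin{itemize}
\item[Ph1:] From the past segments in the cell $\Gamma$ that contains $Z_n$, form the matrices
\[
\hat A=\frac NT\sum_{j\le T}\one_\Gamma(Z_j)\,e(Z_j)e(Z_j)^\top,\qquad
\hat B=\frac NT\sum_{j\le T}\one_\Gamma(Z_j)\,Y_j\,e(Z_j)e(Z_j)^\top .
\]
\item[Ph2:] Find a Lipschitz function on $\Gamma$ whose action as a multiplier on $\cV_\omega$ agrees with these matrices, and evaluate it at $Z_n$.
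\end{itemize}

To make Ph2 precise, regard matrices as operators on $\cV_{2\omega}$ and write $A^+$ for the Moore-Penrose inverse. For each pair $(A,B)$, fix a Lipschitz function $g[A,B]$ on $\Gamma$ that minimizes, to within $1/\omega$, the convex criterion
\begin{equation}\label{eq:crit}
\sup_{u\in\cV_\omega,\ \|u\|_\nu=1}\|gu-A^+Bu\|_\nu+\frac{\mathrm{Lip}(g)}{\omega}.
\end{equation}
Let $\Delta=1/(W\omega)$. For $\zeta\in[0,1)$, let $A_\zeta$ be obtained from $A$ by replacing each entry $x$ by $\Delta\lfloor x/\Delta+\zeta\rfloor$. Define $\hat\xi_k$ as the smallest median of the step function $\zeta\mapsto g[\hat A_\zeta,\hat B_\zeta](Z_n)$. The prediction and its error are
\[
\hat Z_{n+1|n}=K^{-1/2}\sum_{k=0}^{K-1}\hat\xi_k\,\phi_{J',k},\qquad \cE_n=\hat Z_{n+1|n}-\EE(Z_{n+1}\,|\,Z_n).
\]
Rounding on a shifted grid is borrowed from replicable learning (Impagliazzo, Lei, Pitassi \& Sorrell, 2022). It confines the large errors to a non-random set of curves, so that $\alpha$-mixing is enough to evaluate the fit at $Z_n$.

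\begin{theorem}\label{th:upper}
Let Assumptions (A1)-(A4) of the Appendix hold, and let $\Lambda$ be sufficiently large. There are constants $C$ and $n_0$, depending only on $s,R,L,\kappa,\Lambda$ and the basis, with the following properties.
\begin{itemize}
\item[(i)] For every $P\le\infty$, $n\ge n_0$, $1\le H\le Q$ and $t\in[0,1)$,
\[
\PP\big(|\cE_n(t)|>CHr_n\big)\le e^{-H},\qquad
\PP\big(\|\cE_n\|_\infty>C(H+\log Q)\,r_n\big)\le e^{-H}.
\]
\item[(ii)] If $P=\infty$ and $\log\log n\le H_n\le\log n$, then
\[
\sum_{n\ge n_0}\frac{e^{H_n}}{n}\,\one\Big\{\|\cE_n\|_\infty>CH_n(\log n)^{-s-1}\Big\}<\infty,\quad\text{almost surely}.
\]
\end{itemize}
\end{theorem}

\begin{remark}{\rm
The predictor does not depend on $H$ or $H_n$. For $H_n=\log n$, the weights in (ii) equal one, so that $\|\cE_n\|_\infty=O\{(\log n)^{-s}\}$ almost surely. For $H_n=(\log n)^\vartheta$, $0<\vartheta<1$, Kronecker's lemma gives the rate $(\log n)^{-s-1+\vartheta}$ with $o(n\exp\{-(\log n)^\vartheta\})$ exceptions up to time $n$. For $H_n=\log\log n$, it gives the rate $(\log n)^{-s-1}\log\log n$ with $o(n/\log n)$ exceptions.}
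\end{remark}

\begin{remark}{\rm
Our assumptions and those behind (\ref{eq:aps}) are not nested. We ask for less mixing and for no smoothness of any density. We do ask that the support be a box and that the bounds on the density be uniform in $J$, and we place the Lipschitz condition directly on $m$. The gain in (i) is the factor $H/Q$, so it appears when the grid grows with $n$, at any speed, or is infinite. For a fixed grid we claim no improvement on (\ref{eq:aps}).}
\end{remark}

\section{{\sc Optimality of the Rates}}

One might expect Gaussian concentration, and hence a factor $\sqrt H$ in Theorem~\ref{th:upper}. One might also hope that a lower bound at a fixed curve is irrelevant at the random curve $Z_n$, which need never come near it. The next result excludes both possibilities. In it, $\tilde Z_{n+1|n}$ is any predictor based on $Z_1,\ldots,Z_n$, and $\tilde\cE_n$ is its error. Suprema are over all series that satisfy (A1)-(A4) with given constants.

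\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that the following hold for every predictor and every $t\in[0,1)$.
\begin{itemize}
\item[(i)] For every $P\le\infty$, $n\ge n_0$ and $1\le H\le Q$,
\[
\sup\PP\big(|\tilde\cE_n(t)|>cHr_n\big)\ge\frac{e^{-H}}{50},\qquad
\sup\PP\big(\|\tilde\cE_n\|_\infty>c(H+\log Q)\,r_n\big)\ge\frac{e^{-H}}{50}.
\]
\item[(ii)] If $P=\infty$ and $\log\log n\le H_n\le\log n$, there is a single series satisfying (A1)-(A4) for which, with probability at least $1/4$,
\[
\sum_{n\ge n_0}\frac{e^{H_n}}{n}\,\one\Big\{|\tilde\cE_n(t)|>cH_n(\log n)^{-s-1}\Big\}=\infty .
\]
\end{itemize}
\end{theorem}

For continuously recorded curves, the minimax order in probability is therefore $(\log n)^{-s-1}$ at a point and $(\log n)^{-s-1}\log\log n$ over the entire interval. A bound that holds almost surely for all large $n$ costs a full factor $\log n$ relative to the first of these.

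\section{{\sc Gaussian Innovations and Unbounded Densities}}

Under absolute regularity, the lower bound on the density can be dropped, the upper bound can be replaced by a moment condition, and the support need not be compact.

\begin{theorem}\label{th:gauss}
Let $P=\infty$, fix $t\in[0,1)$, and let Assumption (B) of the Appendix hold. There is a predictor, depending only on the reference law and the constants in (B), such that, for all large $n$ and all $1\le H\le c\log n$,
\[
\PP\big(|\tilde\cE_n(t)|>CH(\log n)^{-s-1}\big)\le e^{-H}.
\]
\end{theorem}

An example is the model $Z_{i+1}=m(Z_i)+\varepsilon_{i+1}$, where the independent innovations have independent $N(0,b_l^2)$ coefficients, $x\mapsto m(x)(t)$ is Lipschitz, and $\sup_x\sum_l\theta_l(m(x))^2/b_l^2<\infty$. By the Cameron-Martin formula, the transition densities with respect to the law of $\varepsilon_1$ are bounded in $L^2$, and the total variation distance between two transition laws is bounded away from one. Hence the stationary density is square integrable and $\beta_Z(k)$ decays geometrically.

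\section{{\sc Conclusions}}

When the law of the curves is spread over many wavelet coefficients, the distance between similar segments overstates the attainable prediction error at most times. The error can be given an exponential tail on a scale that is smaller by the effective dimension $Q$, and this tail is optimal. We have not determined exact constants or treated adaptation to $s$. The programme (\ref{eq:crit}) is infinite-dimensional, and we make no claim about its numerical performance.

\section*{{\sc Appendix}}

\subsubsection*{Main Assumptions}

The first two assumptions concern the sample paths and their law.

\medskip
{\bf Assumption (A1):} The strictly stationary series $Z$ takes its values in $\Theta_P$.

\medskip
{\bf Assumption (A2):} The law of $Z_1$ has a density $p$ with respect to $\gamma$, and $\kappa^{-1}\le p\le\kappa$ for a constant $\kappa>1$.

\medskip
The next two concern the dynamics.

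\medskip
{\bf Assumption (A3):} $\sum_{k\ge1}\alpha_Z(k)\le\kappa$.

\medskip
{\bf Assumption (A4):} $\EE(Z_2\,|\,Z_1)=m(Z_1)$, where $m:\Theta_P\to\Theta_P$ satisfies $\|m(x)-m(x')\|_\infty\le L\|x-x'\|$ for a constant $L>0$.

\medskip
The last assumption replaces (A1)-(A4) in Theorem~\ref{th:gauss}.

\medskip
{\bf Assumption (B):} The reference law $\nu$ is either $\gamma$ or the law with independent $N(0,b_i^2)$ coefficients. The law $\mu$ of $Z_1$ satisfies $\int(d\mu/d\nu)^{1+\eta}d\nu\le\kappa$, and $\beta_Z(k)\le\kappa k^{-\eta}$, for some $\eta>0$. The function $f(x)=\EE(Z_2(t)\,|\,Z_1=x)$ is bounded by $L$ and is $L$-Lipschitz on the support of $\nu$.

\subsubsection*{Auxiliary Results}

We use two published facts. The first is the covariance inequality of Dehling \& Philipp (1982). If $U$ and $V$ take values in the unit ball of a separable Hilbert space, then $|\EE\langle U,V\rangle-\langle\EE U,\EE V\rangle|\le C\alpha(\sigma(U),\sigma(V))$, with an absolute constant $C$. Under (A3), it implies that Hilbert-valued variables $U_j=U(Z_j,Z_{j+1})$ of norm at most $M$ satisfy
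\begin{equation}\label{eq:var}
\EE\Big\|\frac1T\sum_{j\le T}(U_j-\EE U_j)\Big\|^2\le\frac{CM^2}{T}.
\end{equation}
The second is the coupling of Berbee (1979). Given random elements $U_1,U_2,\ldots$ of a Polish space, there are, on an enlarged probability space, independent $U_j^*$ with the same laws as the $U_j$ and with $\PP(U_j\ne U_j^*)\le\beta(\sigma(U_1,\ldots,U_{j-1}),\sigma(U_j))$.

The following lemma is the core of the upper bounds. Part (a) is an off-diagonal estimate of the kind used by Davis \& Kahan (1970). The iteration in part (b) is that of Gromov \& Milman (1983), who used the spectral gap. Here it is run in a region that carries little low-frequency mass, as in the decay estimates of Agmon (1982). A different link between higher eigenvalues and concentration is given by Gozlan \& Herry (2020).

\begin{lemma}\label{lem:key}
Let $\nu$ be as in Section~\ref{sec:spec}, and let $F$ be bounded and $\ell$-Lipschitz on its support, with $\ell>0$.
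\begin{itemize}
\item[(a)] For every $u\in\cV_\omega$, $\ \|(I-\Pi_{2\omega})(Fu)\|_\nu\le(\ell/\omega)\|u\|_\nu$.
\item[(b)] For every $H\ge1$, $\ \nu\big(|F|>2[F]_\omega+4H\ell/\omega\big)\le e^{-H}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Suppose first that there are finitely many coordinates. All integrals are with respect to $\nu$. For $v$ in the Sobolev space $W^{1,2}(\nu)$, $\|\nabla v\|_\nu^2$ is the sum of the squared coefficients of $v$ weighted by the eigenvalues, and $\int\nabla v\cdot\nabla u=\int v\,\mathcal Lu$ for $u\in\cV_{2\omega}$. Multiplication by $F$ preserves $W^{1,2}(\nu)$.

(a) Let $M$ be the norm of the operator $Su=(I-\Pi_{2\omega})(Fu)$ on $\cV_\omega$. Take $u\in\cV_\omega$ of unit norm and put $v=Su$. Since $v$ is orthogonal to $\cV_{2\omega}$,
\[
\|\nabla v\|_\nu^2=\int\nabla v\cdot\nabla(Fu)
=\int u\,\nabla v\cdot\nabla F+\int vF\,\mathcal Lu-\int v\,\nabla F\cdot\nabla u .
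\]
The function $\mathcal Lu$ lies in $\cV_\omega$ and has norm at most $\omega^2$, and the middle integral equals $\int v\,S\mathcal Lu$. Hence
\[
\|\nabla v\|_\nu^2\le\ell\|\nabla v\|_\nu+(M\omega^2+\ell\omega)\|v\|_\nu .
\]
As $2\omega\|v\|_\nu\le\|\nabla v\|_\nu$, we obtain $2\omega\|v\|_\nu\le3\ell/2+M\omega/2$. Taking the supremum over $u$ gives $M\le\ell/\omega$.

(b) If $[F]_\omega=0$, then $F=0$, because $\cV_\omega$ contains the constants. Otherwise let $z\ge2[F]_\omega$, $\sigma=2\ell/\omega$ and $\chi=\min\{1,(|F|-z)_+/\sigma\}$. For $u\in\cV_\omega$ of unit norm,
\[
\Big|\int\chi u\Big|\le\|\chi\|_\nu\,\|u\one\{|F|>z\}\|_\nu\le\|\chi\|_\nu\,\frac{\|Fu\|_\nu}{z}\le\frac12\|\chi\|_\nu .
\]
Thus $\|\Pi_\omega\chi\|_\nu\le\|\chi\|_\nu/2$, and so $\|\nabla\chi\|_\nu^2\ge\frac34\omega^2\|\chi\|_\nu^2$. On the other hand, $|\nabla\chi|\le(\omega/2)\one\{|F|>z\}$ almost everywhere. Therefore
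\[
\nu(|F|>z+\sigma)\le\|\chi\|_\nu^2\le\tfrac13\,\nu(|F|>z).
\]
Iterating $\lceil H\rceil$ times gives $\nu(|F|>2[F]_\omega+\lceil H\rceil\sigma)\le e^{-H}$, and $\lceil H\rceil<2H$.

With infinitely many coordinates, let $F_d$ be the conditional expectation of $F$ given the first $d$ of them. It is $\ell$-Lipschitz, and it converges to $F$ boundedly and almost surely. For large $d$, the finite-dimensional space $\cV_{2\omega}$ involves only these coordinates, and $[F_d]_\omega\to[F]_\omega$. Part (a) follows by dominated convergence. Part (b) follows from Fatou's lemma and the strict inequality $\lceil H\rceil<2H$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th:upper}.} We take $n_0$ so large that $Q\ge1$ and $\omega\ge2\kappa$.

\smallskip
{\em Step 1: counting.} Coordinate $i\le Q$ is cut into at most $2(Q/i)^{s+1/2}e^y$ intervals, and the other coordinates are not cut. Since $Q^Q/Q!\le e^Q$, we have $\log N\le(s+2+y)Q$. The indices of $\cV_{2\omega}$ satisfy $\sum_i\pi^2k_i^2a^2/a_i^2\le4Q$. An exponential weighting, as in Liu (2026), and the bound $e^{-x}\le1/x$ give
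\[
W\le e^{4Q}\prod_i\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2a^2/a_i^2}\Big)\le\exp\Big(4Q+\sum_i\frac{a_i^2}{a^2}\Big)\le e^{(5+1/(2s))Q}.
\]
Moreover, $K\le2Q^{1+1/s}$ and $\omega=Q^{s+1}e^y/(2R)$. With $c_1=35+3s+4/s$, it follows that
\begin{equation}\label{eq:count}
KNW^6\omega^2\le Ce^{c_1Q+(Q+2)y},\qquad (c_1+s+2)\,c_0\le1/2 ,
\end{equation}
where $C$ does not depend on $\Lambda$.

\smallskip
{\em Step 2: the population fit.} Fix $k$ and a cell $\Gamma$. The variables $Y_j$ are bounded by $C$. By (A4), $f_k(x)=\EE(Y_1\,|\,Z_1=x)=K^{1/2}\langle m(x),\phi_{J',k}\rangle$ is bounded by $C$ and is $CL$-Lipschitz. Put
\[
A=\EE\hat A=\int ee^\top p\,d\nu,\qquad B=\EE\hat B=\int f_k\,ee^\top p\,d\nu .
\]
For $u\in\cV_\omega$, the function $A^{-1}Bu$ is the projection of $f_ku$ on $\cV_{2\omega}$ in $L^2(p\,d\nu)$. By (A2) and Lemma~\ref{lem:key}(a),
\[
\|f_ku-A^{-1}Bu\|_\nu\le\kappa\|(I-\Pi_{2\omega})(f_ku)\|_\nu\le(C/\omega)\|u\|_\nu .
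\]
In operator norm, $\|A^{-1}\|\le\kappa$ and $\|B\|\le C$, and rounding moves $A$ and $B$ by at most $W\Delta=1/\omega\le1/(2\kappa)$. Hence $A_\zeta$ is invertible and $\|A_\zeta^{-1}B_\zeta-A^{-1}B\|\le C/\omega$.

The criterion (\ref{eq:crit}) for the pair $(A_\zeta,B_\zeta)$ is thus at most $C/\omega$ at $g=f_k$. Consequently, the non-random function $g_\zeta=g[A_\zeta,B_\zeta]$ satisfies $\mathrm{Lip}(g_\zeta)\le C$ and $[g_\zeta-f_k]_\omega\le C/\omega$. By Lemma~\ref{lem:key}(b), there is a constant $C_1$ such that
\[
\nu(|g_\zeta-f_k|>C_1H/\omega)\le e^{-H}\qquad\text{for all }\zeta\in[0,1)\text{ and }H\ge1 .
\]
Let $D_k(H)$ be the set of $x\in\Theta_P$ for which $\{\zeta:|g_\zeta(x)-f_k(x)|>C_1H/\omega\}$ has Lebesgue measure at least $1/4$, where $g_\zeta$ refers to the cell of $x$. Fubini's theorem, Markov's inequality and (A2) give
\begin{equation}\label{eq:D}
\PP(Z_n\in D_k(H))\le4\kappa e^{-H}\qquad\text{for all }H\ge1 .
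\end{equation}

\smallskip
{\em Step 3: the sample fit.} Call $\Gamma$ good for $k$ if the Frobenius norms of $\hat A-A$ and $\hat B-B$ sum to at most $\Delta/(4W)$, and bad otherwise. For real $x$ and $x'$, the set of $\zeta$ with $\lfloor x+\zeta\rfloor\ne\lfloor x'+\zeta\rfloor$ has measure at most $|x-x'|$. In a good cell, therefore, $(\hat A_\zeta,\hat B_\zeta)=(A_\zeta,B_\zeta)$ outside a set of $\zeta$ of measure at most $1/4$. By the definition of a median,
\begin{equation}\label{eq:good}
|\hat\xi_k-f_k(Z_n)|\le C_1H/\omega\quad\text{if the cell of $Z_n$ is good for $k$ and }Z_n\notin D_k(H).
\end{equation}
Apply (\ref{eq:var}) to the vector formed by the summands of $\hat A$ and $\hat B$ for all cells. Its norm is at most $CNW$, because $Z_j$ lies in only one cell. By Markov's inequality,
\begin{equation}\label{eq:bad}
\sum_\Gamma\PP(\Gamma\text{ is bad for }k)\le CN^2W^6\omega^2/T .
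\end{equation}
Whether $\Gamma$ is bad depends on $Z_1,\ldots,Z_{T+1}$, and $\alpha_Z(n-T-1)\le C/T$ by (A3). So the probability that $\Gamma$ is bad for $k$ and contains $Z_n$ is at most $(\kappa/N)\PP(\Gamma\text{ is bad for }k)+C/T$. Summing over $\Gamma$ and $k$, and using (\ref{eq:count}), we get
\begin{equation}\label{eq:badn}
\PP(\text{the cell of $Z_n$ is bad for some }k)\le Ce^{c_1Q+(Q+2)y}/T\le e^{-Q}/2 .
\end{equation}
For $y=0$, the last inequality holds for large $n$, since $e^{(c_1+1)Q}\le T^{1/2}$. For $y>0$, the middle term is $Ce^{c_1Q-\Lambda(Q+2)}$, and the inequality holds for large $\Lambda$.

\smallskip
{\em Step 4: assertion (i).} If $K=P$, then $m(Z_n)\in V_{J'}$. If $K<P$, then $Q<P$, and projecting $m(Z_n)$ on $V_{J'}$ changes it by at most $CK^{-s}\le CQ^{-s-1}\le Cr_n$. In both cases,
\begin{equation}\label{eq:synth}
|\cE_n(t)|\le Cr_n+C\max_{k:\ \phi_{J',k}(t)\ne0}|\hat\xi_k-f_k(Z_n)| .
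\end{equation}
For a set of $l$ indices $k$, use (\ref{eq:D}) and (\ref{eq:good}) with $H+\log(8\kappa l)$ in place of $H$, and add (\ref{eq:badn}). With probability at least $1-e^{-H}$, all the $l$ errors are at most $C(H+\log l)r_n$. We take $l\le C$ for a single point $t$, and $l=K\le2Q^{1+1/s}$ for the uniform norm.

\smallskip
{\em Step 5: assertion (ii).} Here $y=0$ and $r_n\le C(\log n)^{-s-1}$. By (\ref{eq:count}) and (\ref{eq:bad}), the probability that some cell is bad for some $k$ is at most $CT^{-1/2}$. This event depends on $n$ only through $T$, which runs over the powers of two. By the Borel-Cantelli lemma, almost surely all cells are good for all $k$ when $n$ is large.

Let $D_n$ be the union over $k$ of the sets $D_k(3H_n+\log K)$. By (\ref{eq:D}),
\[
\EE\sum_n\frac{e^{H_n}}n\one\{Z_n\in D_n\}\le4\kappa\sum_n\frac{e^{-2H_n}}n\le4\kappa\sum_n\frac1{n(\log n)^2}<\infty .
\]
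Since $\log K\le CH_n$, (\ref{eq:good}) and (\ref{eq:synth}) show that, almost surely, $\|\cE_n\|_\infty\le CH_nr_n$ for every large $n$ with $Z_n\notin D_n$. This proves (ii). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{th:lower}.} We place cones at the points of a Poisson process on a torus. Liu (2026) uses bumps on random balls of a torus for a mean square bound. What matters here is the small probability that $Z_n$ falls deep inside a cone.

\smallskip
{\em Step 1: a family of chains.} In this proof, either $K=1$ and $O=\{1\}$, or $K\le P/2$ is a power of two and $O=\{K+1,\ldots,2K\}$. Let $g_i$, $i\in O$, be $1$-Lipschitz functions on $\Theta_P$ with values in $[0,K^{-s-1}]$. Consider the Markov chain with transition density
\[
\prod_{i\in O}\big\{1+\epsilon K^sg_i(x)\,\theta_i(x')/b_i\big\}\in[1-\epsilon,\ e^\epsilon]
\]
with respect to $\gamma(dx')$. By Doeblin's argument, it has a stationary law, whose density lies in the same interval, and $\alpha_Z(k)\le\epsilon^k$. Its autoregression map is
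\[
m(x)=\frac{\epsilon K^s}3\sum_{i\in O}b_i\,g_i(x)\,\psi_i ,
\]
which is $C\epsilon$-Lipschitz in the sense of (A4). Fix $\epsilon\le1/4$ so small that (A1)-(A4) hold for all these chains.

Taking the inner product of a predictor with $\psi_i$ gives estimates $\tilde g_i$ of $g_i(Z_n)$ with errors at most $C\|\tilde\cE_n\|_\infty$. When $O=\{1\}$, evaluation at $t$ gives an estimate with error at most $C|\tilde\cE_n(t)|$. We shall choose the $g_i$ at random, and write $\QQ$ for the joint law of the $g_i$ and of the chain started from $Z_1\sim\gamma$. Under the stationary start, every event has at least half of its $\QQ$-probability.

For an integer $d\le P$, define a semi-metric by
\[
\varrho(x,x')^2=\sum_{i\le d}\mathrm{dist}\big(\theta_i(x)-\theta_i(x'),\,2b_i\mathbb Z\big)^2\le\|x-x'\|^2 .
\]
The $\gamma$-measure $v(h)$ of a $\varrho$-ball $\mathcal B(x,h)$ does not depend on $x$. It is the normalized volume of the intersection of a box with a concentric Euclidean ball. Hence, with $C_0=\sqrt{2\pi e}/(2R)$,
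\begin{equation}\label{eq:vol}
v(\rho h)\ge\rho^dv(h)\quad(0<\rho\le1),\qquad v(h)\le(C_0d^sh)^d .
\end{equation}
Put $\epsilon'=\min\{1,e^{-3}/(2C_0)\}$. For a finite set $\cC$, the function $g_\cC(x)=(h-\varrho(x,\cC))_+$ is $1$-Lipschitz; we set $g_\emptyset=0$.

\smallskip
{\em Step 2: assertion (i).} Suppose that $K^{s+1}\le Q^s$, and take $d=Q$, $h=\epsilon'Qr_n$ and $\rho^d=e^{-H}/K$. Let $g_i=g_{\cC_i}$, where the $\cC_i$ are independent Poisson processes with intensity $\gamma/v(h)$. Then $g_i\le h\le K^{-s-1}$.

Adding a point to $\cC_i$ changes the transition law only from states in a ball of radius $h$, and there by a $\chi^2$ divergence of at most $2(\epsilon K^sh)^2$. Every $Z_j$ has density at most $2$. So the Kullback-Leibler divergence between the two laws of $(Z_1,\ldots,Z_{n-1})$ is at most
\[
4\epsilon^2\,n\,v(h)K^{2s}h^2\le4\epsilon^2\le1/4,
\]
by (\ref{eq:vol}). By Pinsker's inequality, their total variation distance is at most $1/2$.

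The likelihood of $Z_1,\ldots,Z_n$ is a product $\prod_i\mathcal M_i(\cC_i)$, so the $\cC_i$ remain independent given the data. Let $G_i$ be the event that $|\tilde g_i-g_i(Z_n)|\ge(1-\rho)h/2$. Let $\Omega_i$ be the event that $\cC_i$ misses $\mathcal B(Z_n,h)$, and let $z$ be an auxiliary point drawn from $\gamma$ conditioned on $\mathcal B(Z_n,\rho h)$. On $\Omega_i$, we have $g_{\cC_i}(Z_n)=0$ and $g_{\cC_i\cup\{z\}}(Z_n)\ge(1-\rho)h$. Thus $G_i$ holds for at least one of the two configurations.

For fixed data, consider the Poisson law restricted to the configurations that have exactly one point in $\mathcal B(Z_n,h)$, that point being in $\mathcal B(Z_n,\rho h)$. It equals $v(\rho h)/v(h)$ times the law of $\cC_i\cup\{z\}$ restricted to $\Omega_i$. Bayes' formula and (\ref{eq:vol}) now give $\QQ(G_i\,|\,Z_1,\ldots,Z_n)\ge\rho^dw_i$, where
\[
w_i=\EE_\QQ\Big[\one_{\Omega_i}\min\Big\{1,\frac{\mathcal M_i(\cC_i\cup\{z\})}{\mathcal M_i(\cC_i)}\Big\}\,\Big|\,Z_1,\ldots,Z_n\Big]\in[0,1].
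\]
The mean of $w_i$ is the integral over $\Omega_i$ of the minimum of two likelihoods. Fix the value of $Z_n$ in this integral. Then $\Omega_i$ has prior probability $e^{-1}$, the last transition density is at least $1/2$, and the minimum of the remaining factors integrates over $Z_1,\ldots,Z_{n-1}$ to at least $1/2$. Hence $\EE_\QQ w_i\ge1/(4e)$.

Put $\bar w=K^{-1}\sum_iw_i$. Conditional independence and concavity give
\[
\QQ\Big(\bigcup_iG_i\Big)\ge\EE_\QQ\{1-\exp(-e^{-H}\bar w)\}\ge\frac{1-\exp(-e^{-H})}{4e}\ge\frac{e^{-H}}{25}.
\]
Since $H+\log K\le2Q$, we also have $(1-\rho)h\ge\epsilon'(H+\log K)r_n/3$. Passing to the stationary start and bounding the prior average by a supremum, we obtain the first bound in (i) with $O=\{1\}$. For the second, let $K$ be the largest power of two not exceeding $Q^{s/(s+1)}/2$, and use $O=\{1\}$ if there is none. Then $H+\log K\ge c(H+\log Q)$.

\smallskip
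{\em Step 3: assertion (ii).} Take $O=\{1\}$. For $l\ge1$, put
\[
n_l=\lceil\exp(16^l)\rceil,\qquad d_l=\lceil\log(2n_l)\rceil,\qquad h_l=\epsilon'd_l^{-s},\qquad\lambda_l=2^{-l-4}.
\]
Let $v_l$ and $\mathcal B_l$ refer to $d=d_l$. By (\ref{eq:vol}), $v_l(2h_l)\le(2n_l)^{-3}$. Let $\cC^{(l)}$ be independent Poisson processes with intensities $\lambda_l\gamma/v_l(h_l)$, let $g^{(l)}$ be the corresponding functions with height $h_l$, and put $g_1=\sup_lg^{(l)}$. This function is $1$-Lipschitz, with values in $[0,1]$.

Fix $l$, and call a time $j\in(n_l,2n_l]$ free if $g^{(l')}(Z_j)=0$ for all $l'\ne l$. Because the transition densities are at most $2$, a given time fails to be free with probability at most $2\sum_{l'}\lambda_{l'}\le1/8$. So at least $n_l/2$ times are free with probability at least $3/4$. For the same reason, the balls $\mathcal B_l(Z_j,h_l)$, $j\le2n_l$, are disjoint except with probability at most $(2n_l)^2v_l(2h_l)\le1/4$. Both properties hold with probability at least $1/2$.

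On that event, condition on $Z_1,\ldots,Z_{2n_l}$ and on all $\cC^{(l')}$ with $l'\ne l$. The restriction of $\cC^{(l)}$ to the $j$-th ball enters the likelihood only through the transition from $Z_j$, whose density lies in $[1/2,3/2]$. These restrictions are therefore conditionally independent, and each has a law at least $1/3$ times its prior law. Let $\rho_j=\exp\{-H_j/(2d_l)\}$. At a free time $j$, each of the events
\[
g_1(Z_j)=0\qquad\text{and}\qquad g_1(Z_j)\ge(1-\rho_j)h_l
\]
then has conditional probability at least $\lambda_le^{-H_j/2}/6$. Moreover, $(1-\rho_j)h_l\ge cH_j(\log j)^{-s-1}$. If the constant in (ii) is small enough, the indicator in (ii) at time $j$ equals one on at least one of these two events.

Let $S_l$ be the part of the series in (ii) that comes from the times in $(n_l,2n_l]$. Conditionally, it is a sum of independent variables with values in $[0,1]$, and its mean is at least $\lambda_l(\log n_l)^{1/2}/24$, which tends to infinity. Chebyshev's inequality gives $\liminf_l\QQ(S_l\ge1)\ge1/2$. Hence $S_l\ge1$ infinitely often with $\QQ$-probability at least $1/2$, and with probability at least $1/4$ under the stationary start. By Fubini's theorem, the latter bound holds for at least one realization of $g_1$. \hfill$\Box$

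\bigskip
\noindent{\bf Proof of Theorem~\ref{th:gauss}.} We use Lemma~\ref{lem:key} to build a finite family of candidates, and select one by pairwise comparisons in the manner of Yatracos (1985).

For an integer $q$, let $\omega=q^{s+1}/R$. For both reference laws, the eigenvalue of $e_\bk$ is at least $\sum_ik_i/b_i^2$. So the dimension $D$ of $\cV_{2\omega}$ satisfies
\[
\log D\le4q-\sum_{i\ge1}\log\big(1-e^{-(i/q)^{2s+1}}\big)\le4q-q\int_0^\infty\log\big(1-e^{-x^{2s+1}}\big)dx\le Cq .
\]
Take $q=\lfloor c\log n\rfloor$, with $c$ so small that $D\le n^{1/20}$.

To each $L$-Lipschitz function $g$ bounded by $L$, attach the matrix $\int g\,ee^\top d\nu\in[-L,L]^{D\times D}$, where $e$ is the vector of eigenfunctions spanning $\cV_{2\omega}$. Divide this cube into cubes of side at most $1/(nD)$, and choose one function for each occupied cube. The resulting family $\mathcal G$ has $\log|\mathcal G|\le n^{1/8}$ for large $n$. It contains a function $g^*$ with $\|\Pi_{2\omega}\{(f-g^*)u\}\|_\nu\le\|u\|_\nu/n$ for all $u\in\cV_\omega$.

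Lemma~\ref{lem:key}(a) gives $[f-g^*]_\omega\le C/\omega$. Lemma~\ref{lem:key}(b) and H\"older's inequality then give $\mu(|f-g^*|>z)\le Ce^{-c\omega z}$ for all $z>0$. Hence, with $\tau_H=C_2H/\omega$ and $C_2$ large, we have for all $H\ge1$
\begin{equation}\label{eq:approx}
\mu(|f-g^*|>\tau_H)\le e^{-H},\qquad\int(|f-g^*|-\tau_H)_+\,d\mu\le\tau_He^{-H}.
\end{equation}
For $g,g'\in\mathcal G$ and integers $1\le H\le\log n$, put
\[
\chi=\mathrm{sign}(g-g')\,\one\{|g-g'|>4\tau_H\},\qquad\Psi_{g,g',H}(x,z)=\{g(x)-z\}\chi(x)-\tau_H|\chi(x)| .
\]
Let $l=\lfloor\sqrt n\rfloor$. Write $\hat\Psi$ for the average of $\Psi$ over the pairs $(Z_{jl},Z_{jl+1}(t))$, $1\le j<l$, and $\bar\Psi$ for its expectation. By H\"older's inequality, $\EE Z_1(t)^2\le C$. We replace the pairs by independent copies through Berbee's coupling, truncate the responses at $n^{1/8}$, and apply Hoeffding's inequality to the finite family of functions $\Psi$. These three steps give
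\[
\EE\max|\hat\Psi-\bar\Psi|\le C\big\{\beta_Z(l-1)^{1/2}+n^{-1/8}+n^{1/8}(n^{1/8}/l)^{1/2}\big\}\le n^{-2\delta}
\]
for some $\delta>0$ and all large $n$. So the maximum is at most $n^{-\delta}$ with probability at least $1-n^{-\delta}$, and we work on this event.

Let $\hat g$ be the first $g\in\mathcal G$ with $\hat\Psi_{g,g',H}\le\tau_He^{-H}+n^{-\delta}$ for all $g'$ and $H$, or zero if there is none. The prediction is $\hat g(Z_n)$. By (\ref{eq:approx}),
\[
\bar\Psi_{g^*,g',H}\le\tau_He^{-H},\qquad\bar\Psi_{g,g^*,H}\ge2\tau_H\,\mu(|g-g^*|>4\tau_H)-\tau_He^{-H}.
\]
The first inequality shows that $g^*$ meets the requirement. The second then gives $\mu(|\hat g-g^*|>4\tau_H)\le e^{-H}+n^{-\delta}/\tau_H$. The joint law of $(\hat g,Z_n)$ is within $\beta_Z(l-1)$ of the product of its marginals in total variation. For large $n$, we conclude that
\[
\PP(|\hat g(Z_n)-f(Z_n)|>5\tau_H)\le2e^{-H}+n^{-\delta/2}.
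\]
For real $H$ in $[1,c\log n]$, with $c$ small, the theorem follows on applying this bound to $\lceil H\rceil+2$. \hfill$\Box$

\section*{{\sc References}}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Adcock, B., Maier, G. \& Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\item Agmon, S. (1982). {\em Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\item Antoniadis, A., Paparoditis, E. \& Sapatinas, T. (2005). A functional wavelet-kernel approach for continuous-time prediction. arXiv:math/0505172. Journal version: {\em J. R. Statist. Soc.} B {\bf 68} (2006), 837--857.
\item Berbee, H.C.P. (1979). {\em Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Biau, G., C\'erou, F. \& Guyader, A. (2010). Rates of convergence of the functional $k$-nearest neighbor estimate. {\em IEEE Trans. Inform. Theory} {\bf 56}, 2034--2040.
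\item Bizeul, P. \& Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\item Davis, C. \& Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation, III. {\em SIAM J. Numer. Anal.} {\bf 7}, 1--46.
\item Dehling, H. \& Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\em Ann. Probab.} {\bf 10}, 689--701.
\item Ferraty, F., Laksaci, A., Tadj, A. \& Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. {\em J. Statist. Plann. Inference} {\bf 140}, 335--352.
\item Ferraty, F. \& Vieu, P. (2006). {\em Nonparametric Functional Data Analysis}. Springer.
\item Gozlan, N. \& Herry, R. (2020). Multiple sets exponential concentration and higher order eigenvalues. {\em Potential Anal.} {\bf 52}, 203--221.
\item Gromov, M. \& Milman, V.D. (1983). A topological application of the isoperimetric inequality. {\em Amer. J. Math.} {\bf 105}, 843--854.
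\item Impagliazzo, R., Lei, R., Pitassi, T. \& Sorrell, J. (2022). Reproducibility in learning. {\em Proc. 54th ACM Symposium on Theory of Computing}.
\item Lian, H. (2012). Convergence of nonparametric functional regression estimates with functional responses. {\em Electron. J. Statist.} {\bf 6}, 1373--1391.
\item Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\item Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. {\em Electron. J. Statist.} {\bf 6}, 1745--1778.
\item Meister, A. (2016). Optimal classification and nonparametric regression for functional data. {\em Bernoulli} {\bf 22}, 1729--1744.
\item Meyer, Y. (1992). {\em Wavelets and Operators}. Cambridge University Press.
\item Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\em Ann. Statist.} {\bf 13}, 768--774.
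\end{description}}

\end{document}
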